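# Sharp Convergence Rates for Bayesian Quadrature of Multiple Related Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-output Bayesian quadrature estimates several integrals under one Gaussian prior, so that evaluations of each integrand can inform the others. Its convergence theorem, due to Xi, Briol and Girolami (2018), is an upper bound for separable kernels and a common point set, a setting in which no information is exchanged. We determine the whole posterior covariance matrix, up to constant factors, for a class of non-separable kernels that includes linear models of coregionalization with Matérn components. Different subsets of the integrands may be evaluated on point sets of unrelated sizes. The answer is given by a matrix fixed-point equation. It is sharp for separated quasi-uniform designs in every dimension, and for independent random designs in dimension at least three. We also find the best covariance attainable with given numbers of evaluations. For multi-fidelity models, the results show that failing to nest the designs can cost a power of the sample size.

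## 1 Introduction

Bayesian quadrature (BQ; O'Hagan, 1991) treats an integral as an unknown to be inferred. A Gaussian process prior on the integrand is conditioned on finitely many evaluations, and the posterior variance measures the remaining numerical error. Xi et al. (2018) extended the method to related integrands $f_1,\dots,f_D$ by means of a matrix-valued kernel. Their main theorem concerns a separable kernel $Bc$ and $N$ points shared by all integrands. When $c$ has Sobolev smoothness $\alpha$ in dimension $p$, it bounds each worst-case error by $\mathcal O(N^{-\alpha/p+\epsilon})$. For sums of kernels they give the rate of the slowest term.

In the separable setting, however, the joint rule coincides with $D$ uni-output rules, a fact known in geostatistics as autokrigeability. The theorem therefore cannot say how much one integral gains from the others.

Later work answers parts of this question. For one integrand, Krieg and Sonnleitner (2024) and Krieg et al. (2022) removed the $\epsilon$ for random points; see also Mahsereci and Karvonen (2026, Thm. 5.7). Li et al. (2023) proved multilevel upper bounds when the increments $f_d-f_{d-1}$ are independent a priori and are observed directly. Zhang and Cai (2015) and Chen et al. (2026) studied the gain of co-kriging, for particular and for separable models respectively. Closest to our answer is the self-consistency equation of Ashton and Sollich (2012) for multi-task learning curves. It was derived as an approximation, for separable kernels and one output per point, without error bounds.

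In this paper, we prove matching upper and lower bounds for non-separable kernels and general patterns of evaluation. To our knowledge they are the first of this kind. They hold at all sample sizes and for every linear combination of the integrals, and their constants do not depend on the coregionalization matrices. We then solve the equation for autoregressive multi-fidelity models.

## 2 Methodology

**Multi-output Bayesian Quadrature.** Let $\mathcal X\subset\mathbb R^p$ be a bounded Lipschitz domain, and let $\Pi$ be a probability measure with density $\pi\in L_2(\mathcal X)$. We wish to integrate $f=(f_1,\dots,f_D)^\top$. The data come in $J$ groups. Group $j$ consists of a set $X_j\subset\mathcal X$ of $N_j\ge1$ nodes and a nonempty set $A_j\subset\{1,\dots,D\}$ of outputs evaluated there. Every output belongs to some $A_j$. If $R_j$ is the matrix selecting the coordinates in $A_j$, we thus observe $R_jf(x)$ for $x\in X_j$.

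A quadrature rule is a vector measure $\nu=\sum_j\sum_{x\in X_j}R_j^\top w_{j,x}\delta_x$. For a finite vector measure $\mu$, put $\mathbf C[\mu]=\iint\mu(dx)^\top\mathbf C(x,x')\mu(dx')$. Let $\mathbb V$ be the posterior covariance of $\Pi[f]$ under the prior $\mathcal{GP}(0,\mathbf C)$. Orthogonal projection in the reproducing kernel Hilbert space (RKHS) $\mathcal H_{\mathbf C}$ gives the standard identities
$$v^\top\mathbb Vv=\min_\nu\mathbf C[v\Pi-\nu]=\sup\{(v^\top\Pi[f])^2:\|f\|_{\mathbf C}\le1,\ f\text{ has zero data}\}.\tag{1}$$
In particular, $\mathbb V_{dd}^{1/2}$ is the worst-case error for $f_d$ studied by Xi et al. (2018).

We write $\preceq$ for the Loewner order, $|v|_M^2=v^\top Mv$, and $\|f\|_{2,M}^2=\int_{\mathcal X}|f(x)|_M^2\,dx$.

**Kernels.** Fix $L\ge1$ and $p/2<a\le b$. Let $S(t)$, $t\ge1$, be a measurable family of real positive definite matrices with
$$L^{-1}(s/t)^{2b}S(s)\preceq S(t)\preceq L(s/t)^{2a}S(s),\qquad1\le s\le t.\tag{2}$$
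We assume throughout that $\mathcal H_{\mathbf C}$ is norm-equivalent, with constant $L$, to the RKHS on $\mathcal X$ of the stationary kernel with spectral density $S(\sqrt{1+|\xi|^2})$.

The main example is the linear model of coregionalization $\mathbf C=\sum_qB_qc_q$. Here $B_q\succeq0$, $\sum_qB_q\succ0$, and $c_q$ is a Matérn kernel with RKHS $H^{\alpha_q}(\mathcal X)$. One may take
$$S(t)=\sum_qB_qt^{-2\alpha_q},$$
and $a,b,L$ do not depend on the $B_q$. The $B_q$ may be singular, which allows a combination of outputs to be smoother than each output.

**Effective precision.** For $M\succ0$, let $I_j(M)=R_j^\top(R_jMR_j^\top)^{-1}R_j$. Put $S_k=S(2^k)$, and for $\Gamma\succeq0$ define
$$G_k(\Gamma)=2^{kp}(S_k^{-1}+\Gamma)^{-1},\qquad U(\Gamma)=\sum_{k\ge0}G_k(\Gamma),$$
$$W_j(\Gamma)=I_j(U(\Gamma)),\qquad T(\Gamma)=\sum_{j=1}^JN_jW_j(\Gamma).$$
The series converges because $a>p/2$.

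**Proposition 1.** *For every $K>0$, the equation $\Gamma=KT(\Gamma)$ has a unique solution $\Gamma_K\succ0$. It is the limit of the iteration started at zero. If $\Gamma\preceq KT(\Gamma)$ and $\Gamma'\succeq K'T(\Gamma')$ with $K\ge K'>0$, then $\Gamma\preceq(2^pLK/K')^{2b/p}\,\Gamma'$.*

Proofs are deferred to Appendix B. The matrix that governs the error is
$$V_*=\big(S(1)^{-1}+\Gamma_*\big)^{-1},\qquad\text{where }\Gamma_*=T(\Gamma_*).\tag{3}$$
One can read $U$ as the pointwise uncertainty left by the data. It acts as observation noise, so that a node of group $j$ contributes precision $W_j$. For separable kernels and singleton groups, (3) is a dyadic, noise-free form of the equation of Ashton and Sollich (2012). With $U$ replaced by a fixed covariance, $T$ is the precision of the multilevel best linear unbiased estimator of Schaden and Ullmann (2020).

## 3 Theoretical results

We consider three assumptions on the nodes.

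- $(A_1)$ All nodes are independent, and those of $X_j$ have a density $\rho_j$ with $L^{-1}\le\rho_j\le L$ on $\mathcal X$.
- $(A_2)$ Each $X_j$ has fill distance $\sup_{y\in\mathcal X}\operatorname{dist}(y,X_j)\le LN_j^{-1/p}$.
- $(A_3)$ The $X_j$ are disjoint, and distinct nodes $x\in X_i$, $x'\in X_j$ satisfy $|x-x'|\ge L^{-1}\max(N_i,N_j)^{-1/p}$, also when $i=j$.

Dyadic grids on a cube satisfy $(A_2)$ and $(A_3)$ if the $j$th grid is shifted by $(2j-1)2^{-J}$ mesh widths in every coordinate.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ refer to the Loewner order when applied to matrices. Their constants depend only on $\mathcal X,\|\pi\|_2,D,J,a,b,L$.

**Theorem 1 (Posterior covariance of multi-output BQ).** *The following hold for all $N_1,\dots,N_J\ge1$.*

1. *Under $(A_1)$, $\mathbb E\,\mathbb V\lesssim V_*$. Under $(A_2)$, $\mathbb V\lesssim V_*$.*
2. *Under $(A_3)$, $\mathbb V\gtrsim V_*$.*
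3. *Assume $(A_1)$ and $p\ge2$. Let $\Lambda=1$ if $p\ge3$, and $\Lambda=1+\log\sum_jN_j$ if $p=2$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathbb V\gtrsim(\Lambda+\delta^{-1})^{-2b/p}\,V_*.$$

*Hence $\mathbb V\asymp V_*$ under $(A_2)$ and $(A_3)$ together, and $\mathbb E\,\mathbb V\asymp V_*$ under $(A_1)$ when $p\ge3$.*

Some restriction on the dimension is necessary in part 3, as Proposition 2 will show.

We next optimise over designs. Let $S^{(d)}(t)$ be the conditional covariance of a $\mathcal N(0,S(t))$ vector given its first $d-1$ coordinates. Call a design *nested* if $f_d$ is evaluated at the first $n_d$ terms of a single sequence.

**Theorem 2 (Optimal covariance for given sample sizes).** *Let $p\ge1$ and $n_1\ge\dots\ge n_D\ge D$, and put*
$$V_{\rm opt}=\sum_{d=1}^DS^{(d)}\big(n_d^{1/p}\big).$$
*Every design with at most $n_d$ evaluations of each $f_d$ has $\mathbb V\gtrsim V_{\rm opt}$. A nested design with fill distances at most $Ln_d^{-1/p}$ has $\mathbb V\asymp V_{\rm opt}$. A nested IID design with density between $L^{-1}$ and $L$ has $\mathbb E\,\mathbb V\asymp V_{\rm opt}$.*

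For a common set of $N$ points, $V_{\rm opt}\asymp S(N^{1/p})$. In the separable case this is $BN^{-2\alpha/p}$, which gives the Matérn rate of Xi et al. (2018) without $\epsilon$ and with a matching lower bound. For a sum of kernels it is $\sum_qB_qN^{-2\alpha_q/p}$. The rate for $v^\top\Pi[f]$ is then set by the roughest term with $B_qv\neq0$.

## 4 Applications

**Multi-fidelity modelling.** Consider the autoregressive model of Kennedy and O'Hagan (2000), rescaled so that $f_d=g_1+\dots+g_d$. The $g_i$ are independent, with Matérn kernels whose RKHSs are $H^{\alpha_i}(\mathcal X)$. The highest fidelity is $f_D$, and $n_1\ge\dots\ge n_D\ge D$.

**Corollary 1 (The price of not nesting).** *For this model,*
$$(V_{\rm opt})_{DD}\asymp\sum_{i=1}^Dn_i^{-2\alpha_i/p}.$$
*If each fidelity has its own nodes, so that $A_d=\{d\}$ and $N_d=n_d$, then*
$$V_*\asymp\operatorname{diag}\Big(\sum_{i\le d}\frac{n_i}{n_d}\,n_i^{-2\alpha_i/p}\Big)_{d=1}^D.$$

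The first formula shows that the well-specified rate of Li et al. (2023) cannot be improved by any design. The second shows that separate designs inflate the contribution of level $i$ by $n_i/n_D$. For example, take $p=3$, $(\alpha_1,\alpha_2)=(3,6)$ and $(n_1,n_2)=(n^2,n)$. With IID points, the expected posterior variance of $\Pi[f_2]$ has the following exact orders.

| Data used | Order |
|---|---|
| High fidelity only | $n^{-2}$ |
| Both fidelities, independent designs | $n^{-3}$ |
| Both fidelities, nested designs | $n^{-4}$ |

**Random designs on an interval.** In one dimension, independent designs contain pairs of nodes so close that they act almost as shared nodes. Equation (3) can then overestimate the error by a power of $n$.

**Proposition 2.** *In the model above, let $\mathcal X=(0,1)$, $D=2$ and $(\alpha_1,\alpha_2)=(5/4,27)$. Evaluate each fidelity at its own $n$ independent uniform nodes. For $v=(-1,1)^\top$ we have $v^\top V_*v\asymp n^{-5/2}$, whereas $v^\top\mathbb Vv\lesssim n^{-27/10}$ with probability tending to one.*

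## 5 Conclusion

The error of multi-output BQ is determined by a $D\times D$ equation involving only the spectral density and the sizes and composition of the groups. The equation quantifies both the transfer between integrands and the loss caused by evaluating them at different points.

Our results concern well-specified kernels of finite smoothness. They do not sharpen the bounds of Xi et al. (2018) for infinitely smooth or misspecified kernels, and $(A_1)$ asks for a bounded density that is also bounded away from zero. For non-nested random designs, the logarithmic gap when $p=2$ and the exact rate when $p=1$ remain open.

## A Additional Background

### A.1 Kernels and Sobolev Spaces

We use three published results.

**(F1)** (Aronszajn, 1950.) Two RKHS norms are equivalent exactly when each kernel is dominated by a multiple of the other in the positive semidefinite order, with corresponding constants. The squared norm for a sum of kernels is the infimum, over decompositions, of the sum of the squared norms. This applies to matrix-valued kernels, viewed as kernels on $\mathcal X\times\{1,\dots,D\}$.

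**(F2)** (Stein, 1970, Ch. VI.) There is one linear extension operator from $\mathcal X$ to $\mathbb R^p$ that is bounded on $L_2$ and on every $H^m$, $m\in\mathbb N$.

**(F3)** (Arcangéli et al., 2007, Thm. 4.1.) For an integer $m>p/2$, there is $h_0>0$ such that every finite $Y\subset\mathcal X$ with fill distance at most $h\le h_0$ satisfies
$$\|g\|_2^2\lesssim h^{2m}\|g\|_{H^m}^2+h^p\sum_{y\in Y}g(y)^2,\qquad g\in H^m(\mathcal X).$$

We also need some matrix algebra. The map $I_j$ reverses order, and $M^{1/2}I_j(M)M^{1/2}$ is an orthogonal projector of rank $|A_j|$. Moreover,
$$I_j(M)\preceq M^{-1},\qquad I_j(M)MI_j(M)=I_j(M),\qquad R_jMI_j(M)=R_j.\tag{4}$$
Since $U=\sum_kG_k$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_ky_k\Big|_{W_j}^2\le\Big|\sum_ky_k\Big|_{U^{-1}}^2\le\sum_k|y_k|_{G_k^{-1}}^2.\tag{5}$$
In particular, $W_j\preceq G_k^{-1}$ for every $k$.

### A.2 Dyadic Form of the Kernel

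Let $m=\lfloor b\rfloor+1$, and put $\|g\|_{(k)}^2=\|g\|_2^2+4^{-km}\|g\|_{H^m}^2$. By compactness of the embedding, $L_2(\mathcal X)$ has an orthonormal basis $(\varphi_n)$ that is also an orthogonal basis of $H^m(\mathcal X)$. Write $\|\varphi_n\|_{H^m}=\tau_n^m$, where $\tau_n\ge1$.

Let $Q_k$ be the projector onto $\operatorname{span}\{\varphi_n:2^k\le\tau_n<2^{k+1}\}$, acting componentwise, and let $Q_k(x,x')$ be its kernel. Then $\|Q_kg\|_{(k)}\asymp\|Q_kg\|_2$. For $\Gamma\succeq0$, the kernel
$$\mathbf C_\Gamma(x,x')=\sum_k(S_k^{-1}+\Gamma)^{-1}Q_k(x,x')$$
has squared RKHS norm
$$\mathcal E_\Gamma(f)=\sum_k2^{kp}\|Q_kf\|_{2,G_k^{-1}}^2=\|f\|_{\mathbf C_0}^2+\|f\|_{2,\Gamma}^2.$$

**Lemma 1.** *The following hold uniformly in $k$ and $\Gamma$.*

(a) *$\|f\|_{\mathbf C}\asymp\|f\|_{\mathbf C_0}$. For any $g_k\in H^m(\mathcal X)^D$, we have $\|\sum_kg_k\|_{\mathbf C}^2\lesssim\sum_k\|S_k^{-1/2}g_k\|_{(k)}^2$.*

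(b) *If $Y\subset\mathcal X$ is $2^{-k}$-separated, then $\sum_{y\in Y}g(y)^2\lesssim2^{kp}\|g\|_{(k)}^2$.*

(c) *$\mathbf C_\Gamma(x,x)\lesssim U(\Gamma)$ and $|\Pi[f]|_{S_0^{-1}+\Gamma}^2\lesssim\mathcal E_\Gamma(f)$.*

*Proof.* (a) Let $w_k(t)=(1+(t/2^k)^{2m})^{-1}$. By (2), the term $w_k(t)S_k$ is at most $L(2^k/t)^{2m-2b}S(t)$ if $2^k\le t$, and at most $L(t/2^k)^{2a}S(t)$ otherwise. The term with $t\le2^k<2t$ is comparable to $S(t)$. Hence $\sum_kw_k(t)S_k\asymp S(t)$.

The norm $\|\cdot\|_{(k)}$ has kernel $\tilde c_k=\sum_nw_k(\tau_n)\varphi_n\otimes\varphi_n$. By (F1) and (F2), this is equivalent, uniformly in $k$, to the restriction of the stationary kernel with spectral density $w_k(\sqrt{1+|\xi|^2})$. Multiplying by $S_k$ and summing gives $\mathbf C\asymp\sum_kS_k\tilde c_k\asymp\mathbf C_0$. Both claims follow from (F1).

(b) Extend $g$ by (F2), and apply the rescaled Sobolev embedding on the disjoint balls of radius $2^{-k-1}$ centred on $Y$.

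(c) Part (b) gives $Q_k(x,x)\lesssim2^{kp}$, which proves the first claim. The second follows from $|\Pi[f]|_M\le\|\pi\|_2\|f\|_{2,M}$ and $S_0^{-1}\preceq LS_k^{-1}$. ∎

## B Proofs

Throughout, $\gamma=p/(2b)\in(0,1)$.

### Proof of Proposition 1

We use the classical argument for monotone subhomogeneous maps (Krasnosel'skii, 1964). The map $T$ is continuous and order preserving. Also $T(0)\succ0$, because the $A_j$ cover all outputs.

For $\lambda\ge1$, choose the integer $l\ge0$ with $4^{bl}\le\lambda<4^{b(l+1)}$. By (2), $S_{k+l}^{-1}\preceq L\lambda S_k^{-1}$, so $G_{k+l}(\lambda\Gamma)\succeq2^{lp}(L\lambda)^{-1}G_k(\Gamma)$. Summing over $k$ and using $2^{lp}\ge2^{-p}\lambda^\gamma$ gives
$$T(\lambda\Gamma)\preceq2^pL\lambda^{1-\gamma}T(\Gamma).\tag{6}$$
Thus $KT(\lambda I)\preceq\lambda I$ for large $\lambda$. The iterates from zero increase and are bounded, so they converge to a positive definite fixed point.

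For the comparison, let $\lambda$ be minimal with $\Gamma\preceq\lambda\Gamma'$. If $\lambda>1$, then (6) gives $\Gamma\preceq2^pL(K/K')\lambda^{1-\gamma}\Gamma'$, whence $\lambda^\gamma\le2^pLK/K'$.

For $\lambda>1$ we also have $G_k(\lambda\Gamma')\succ\lambda^{-1}G_k(\Gamma')$, so $T(\lambda\Gamma')\prec\lambda T(\Gamma')$. If $\Gamma$ and $\Gamma'$ solve the same equation, the minimal $\lambda$ therefore cannot exceed one. Uniqueness follows by symmetry. ∎

### Proof of Theorem 1: upper bound under $(A_2)$

Fix any $\Gamma\succeq0$ and any $f$ with zero data. We claim that
$$N_j\|f\|_{2,W_j}^2\lesssim\mathcal E_\Gamma(f).\tag{7}$$
Put $t=N_j^{1/p}$. A maximal $t^{-1}$-separated subset $Y\subset X_j$ has fill distance at most $(L+1)/t$. If this bound exceeds $h_0$, then $N_j\lesssim1$ and (7) follows from $W_j\preceq G_k^{-1}$.

Otherwise write $f=f^-+f^+$, where $f^-=\sum_{2^k<t}Q_kf$. Orthogonality, $W_j\preceq G_k^{-1}$ and $2m>p$ give
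$$t^p\|f^+\|_{2,W_j}^2\le\mathcal E_\Gamma(f),\qquad t^{p-2m}\|W_j^{1/2}f^-\|_{H^m}^2\lesssim\mathcal E_\Gamma(f).$$
On $Y$ we have $W_j^{1/2}f^-=-W_j^{1/2}f^+$. By (5) and Lemma 1(b),
$$\sum_{y\in Y}|f^-(y)|_{W_j}^2\le\sum_{2^k\ge t}\sum_{y\in Y}|Q_kf(y)|_{G_k^{-1}}^2\lesssim\mathcal E_\Gamma(f).$$
Applying (F3) to the components of $W_j^{1/2}f^-$ proves (7).

Now take $\Gamma=\Gamma_K$. Summing (7) gives $\|f\|_{2,\Gamma}^2\lesssim K\mathcal E_\Gamma(f)$. For a sufficiently small constant $K\le1$, it follows that $\mathcal E_\Gamma(f)\le2\|f\|_{\mathbf C_0}^2$. By (1) and Lemma 1, $\mathbb V\lesssim(S_0^{-1}+\Gamma_K)^{-1}$. Finally, $\Gamma_K\gtrsim\Gamma_*$ by Proposition 1. ∎

### Proof of Theorem 1: upper bound under $(A_1)$

The argument combines importance weights of the kind used by Bach (2017) with batches of doubling size, as in Krieg (2019).

Since $S_0^{-1}\preceq LS_k^{-1}$, we may replace $\mathbf C$ by the equivalent kernel $\mathbf C_{S_0^{-1}}$. Say that a random design $Z$ *achieves* $\Gamma$ if every finite vector measure $\mu$ satisfies
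$$\mathbb E\min_{\nu\text{ using }Z}\mathbf C[\mu-\nu]\le\mathbf C_\Gamma[\mu].$$
The empty design achieves $S_0^{-1}$.

*Adding one batch.* Suppose that $Z$ achieves $\Gamma$. Let $Z'$ be an independent batch whose $j$th group $Z_j'$ has $n_j\ge0$ nodes. We claim that $Z\cup Z'$ achieves $\Gamma+\Delta$, where $\Delta=\varepsilon\sum_jn_jW_j(\Gamma)$ and $\varepsilon\le1/(2J)$ is a small constant.

Given $\mu$, put
$$g=\int\mathbf C_{\Gamma+\Delta}(\cdot,x)\mu(dx),\qquad\nu'=\varepsilon\sum_j\sum_{x\in Z'_j}\frac{W_jg(x)}{\rho_j(x)}\,\delta_x.$$
The rule $\nu'$ has independent summands and mean $\Delta g\,dx$. By Lemma 1(c) and (4), $W_j\mathbf C_\Gamma(x,x)W_j\lesssim W_j$. For small $\varepsilon$, the bias–variance decomposition therefore gives
$$\mathbb E\,\mathbf C_\Gamma[\mu-\nu']\le\mathbf C_\Gamma[\mu-\Delta g\,dx]+\|g\|_{2,\Delta}^2=\mathbf C_{\Gamma+\Delta}[\mu].$$
To check the equality, take $\varphi_n$ in the range of $Q_k$, and set $P=S_k^{-1}+\Gamma$ and $\mu_n=\int\varphi_n\,d\mu$. The coefficient of $g$ is $g_n=(P+\Delta)^{-1}\mu_n$, and
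$$|\mu_n-\Delta g_n|_{P^{-1}}^2+|g_n|_\Delta^2=|g_n|_{P+\Delta}^2=|\mu_n|^2_{(P+\Delta)^{-1}}.$$
Conditioning on $Z'$ and applying the hypothesis on $Z$ to $\mu-\nu'$ proves the claim.

*Iteration.* Form disjoint batches $s=1,\dots,s_0$, where batch $s$ has $\lfloor2^{-s}N_j\rfloor$ nodes of group $j$. Add them in decreasing order of $s$. The matrices achieved are $\Gamma^{(s_0+1)}=S_0^{-1}$ and
$$\Gamma^{(s)}=\Gamma^{(s+1)}+\varepsilon\sum_j\lfloor2^{-s}N_j\rfloor W_j(\Gamma^{(s+1)})\succeq\varepsilon2^{-s}T(\Gamma^{(s+1)}).$$
The first term absorbs the rounding, because $W_j(\Gamma)\preceq G_0^{-1}\preceq2\Gamma$ whenever $\Gamma\succeq S_0^{-1}$.

Let $\lambda_s\ge1$ be minimal with $\Gamma_*\preceq\lambda_s\Gamma^{(s)}$. Since $\Gamma_*\preceq T(\lambda_{s+1}\Gamma^{(s+1)})$, (6) yields $\lambda_s\le2^{p+s}L\varepsilon^{-1}\lambda_{s+1}^{1-\gamma}$. Hence
$$\log\lambda_1\le\sum_{s\ge1}(1-\gamma)^{s-1}\log(2^{p+s}L/\varepsilon)+(1-\gamma)^{s_0}\log\lambda_{s_0+1}.$$
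The number $\lambda_{s_0+1}$ does not depend on $s_0$, so taking $s_0$ large gives $\lambda_1\lesssim1$. By Lemma 1(c),
$$\mathbb E\,v^\top\mathbb Vv\le\mathbf C_{\Gamma^{(1)}}[v\Pi]\lesssim v^\top(S_0^{-1}+\Gamma^{(1)})^{-1}v\lesssim v^\top V_*v.\qquad∎$$

### Proof of Theorem 1: lower bounds

As is usual (Novak, 1988), we construct a function with zero data, small norm and large integral. We start from a constant vector and correct it at each node, spreading every correction over many scales.

Relabel the groups so that $N_1\le\dots\le N_J$. Let $K\ge2$ be chosen later, and evaluate $G_k,U,W_j$ at $\Gamma=\Gamma_K$. No implied constant depends on $K$ or $\delta$. We write $\kappa\ge1$ for such a constant, which may change between occurrences.

**Step 1: the corrections.** Let $k_j\ge0$ be the largest integer with $2^{k_jp}\le KN_j/2$. Put
$$r_j=2^{-k_j},\qquad U_j=\sum_{k\ge k_j}G_k,\qquad\tilde W_j=I_j(U_j).$$
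The radii are nonincreasing in $j$, and $r_j^p\asymp(KN_j)^{-1}$.

The inequality $\Gamma\succeq KN_jW_j$ says that $(KN_j)^{1/2}(R_jUR_j^\top)^{-1/2}R_j\Gamma^{-1/2}$ is a contraction. Transposing, and then using $\sum_{k<k_j}G_k\preceq2^{k_jp}\Gamma^{-1}$, we obtain
$$KN_j\,R_j\Gamma^{-1}R_j^\top\preceq R_jUR_j^\top\preceq2R_jU_jR_j^\top.\tag{8}$$
In particular, $\tilde W_j\preceq2W_j$.

Fix a smooth $\phi$ supported in the open unit ball, with $0\le\phi\le1=\phi(0)$. Define
$$\Phi_j(y)=\sum_{k\ge k_j}\phi(2^ky)\,G_k\tilde W_j.$$
By (4), $R_j\Phi_j(0)=R_j$. With $\beta_{jk}^2=2\operatorname{tr}(G_k\tilde W_j)$, we have
$$|G_k\tilde W_jz|_{G_k^{-1}}\le\beta_{jk}|z|_{W_j},\qquad\sum_{k\ge k_j}\beta_{jk}^2\le2D.\tag{9}$$
Since $\Gamma\preceq2^{kp}G_k^{-1}$, it follows that $|\Phi_j(y)z|_\Gamma\le|z|_{W_j}\sum_{k\ge k_j}2^{kp/2}\beta_{jk}1_{\{|y|<2^{-k}\}}$. Expanding the square gives
$$\int|\Phi_j(y)z|_\Gamma^2\,dy\lesssim|z|_{W_j}^2\sum_{k,l\ge k_j}2^{-|k-l|p/2}\beta_{jk}\beta_{jl}\lesssim|z|_{W_j}^2.\tag{10}$$

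For $i>j$, apply (5) to the terms $k\ge k_i$, and $W_i\preceq r_i^p\Gamma$ to the others. This gives $|\Phi_j(y)z|_{W_i}\le F_{ij}(y)|z|_{W_j}$, where
$$F_{ij}(y)=\sqrt{2D}\,1_{\{|y|<r_i\}}+\sum_{k_j\le k<k_i}(2^kr_i)^{p/2}\beta_{jk}1_{\{|y|<2^{-k}\}}.$$
This function vanishes for $|y|\ge r_j$. For any $r_i$-separated set $Y\subset\mathbb R^p$,
$$F_{ij}\lesssim1,\qquad\int F_{ij}^2\lesssim r_i^p,\qquad\sum_{y\in Y}F_{ij}(y)^2\lesssim1.\tag{11}$$
The first bound is a geometric sum. The other two follow as in (10), since a ball of radius $r\ge r_i$ contains $\lesssim(r/r_i)^p$ points of $Y$.

**Step 2: a function with zero data.** All nodes are distinct, almost surely so under $(A_1)$. Write $X_{\le j}=X_1\cup\dots\cup X_j$. For $x\in X_j$, set
$$Y_x=\{w\in X_{\le j}\setminus\{x\}:|w-x|<2r_j\},\qquad\ell_x(y)=\prod_{w\in Y_x}\frac{(y-w)^\top(x-w)}{|x-w|^2}.$$
Given $u\in\mathbb R^D$, define successively for $j=1,\dots,J$
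$$z_x=u-\sum_{i<j}g_i(x)\quad(x\in X_j),\qquad g_j(y)=\sum_{x\in X_j}\ell_x(y)\Phi_j(y-x)z_x.$$
Put $g^u=\sum_jg_j$, which is linear in $u$.

The summand indexed by $x\in X_j$ vanishes at every other node of $X_{\le j}$. For $x\in X_j$ we therefore have $R_jg_j(x)=R_jz_x$, and $g_i(x)=0$ for $i>j$. Thus $u-g^u$ has zero data. Moreover, for $x\in X_i$,
$$|z_x|_{W_i}\le|u|_{W_i}+\sum_{j<i}\sum_{x'\in X_j}F_{ij}(x-x')\,|\ell_{x'}(x)|\,|z_{x'}|_{W_j}.\tag{12}$$

Suppose that all distances between nodes are at least $\eta\ge0$. Put
$$\sigma_j(y)=\max\Big(1,\frac{r_j}{\max(|y|,\eta)}\Big),\qquad P_x(y)=\prod_{w\in X_{\le j}\setminus\{x\}}\sigma_j(y-w)\quad(x\in X_j).$$
On the ball $B(x,r_j)$, the factor of $\ell_x$ indexed by $w$ has modulus at most $3\sigma_j(x-w)$ and gradient at most $\sigma_j(x-w)/r_j$. For $k\ge k_j$, the derivatives of order $q\le m$ of $\ell_x\,\phi(2^k(\cdot-x))$ are therefore bounded by $\kappa^{1+|Y_x|}P_x(x)2^{kq}$.

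The ball $B(x,r_j)$ meets at most $|Y_x|$ other balls of the same group. Consequently $|\sum_xh_x|^2\le\sum_x(1+|Y_x|)|h_x|^2$ pointwise, for any functions $h_x$ supported in these balls.

We bound $\|g_j\|_{\mathbf C_0}$ by applying Lemma 1(a) to the decomposition in $k$, using $2^{-kp}S_k^{-1}\preceq G_k^{-1}$ and (9). We bound $\|g_j\|_{2,\Gamma}$ by (10). Together these give
$$\mathcal E_\Gamma(g^u)\le\sum_j\sum_{x\in X_j}\kappa^{1+|Y_x|}P_x(x)^2|z_x|_{W_j}^2.\tag{13}$$

**Step 3: separated nodes.** Under $(A_3)$, take $\eta=0$ and $K$ large enough that every $X_{\le j}$ is $2r_j$-separated. Then $Y_x=\emptyset$, $\ell_x=1$ and $P_x(x)=1$. At most one node of each group contributes to (12). Squaring, summing and using (11) gives
$$\sum_{x\in X_i}|z_x|_{W_i}^2\lesssim N_i|u|_{W_i}^2+\sum_{j<i}\sum_{x'\in X_j}|z_{x'}|_{W_j}^2.$$
Since $\sum_iN_iW_i=\Gamma/K$, induction on $i$ and (13) yield
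$$\mathcal E_\Gamma(g^u)\lesssim K^{-1}|u|_\Gamma^2.\tag{14}$$

**Step 4: random nodes.** Assume $(A_1)$ and $K\ge\Lambda+\delta^{-1}$. Let $\Omega$ be the event that all distances between nodes are at least $\eta$. For $p\ge3$, take $\eta=0$. For $p=2$, take $\eta$ to be a small constant times $\sqrt\delta/\sum_jN_j$. A union bound gives $\mathbb P(\Omega)\ge1-\delta/2$.

The integral of $\sigma_j^2$ over $\{|y|<r_j\}$ is $\lesssim r_j^p$ if $p\ge3$, and $\lesssim r_j^2(1+\log(1/\eta))$ if $p=2$. In both cases, using (11),
$$N_j\int_{|y|<r_j}\sigma_j^2\lesssim1,\qquad N_i\int F_{ij}^2\sigma_i^2\lesssim1.\tag{15}$$

A *chain* is a sequence of nodes $x_l\in X_{j_l}$, $l=1,\dots,s$, with $j_1<\dots<j_s$. Iterating (12) bounds its left side by a sum, over chains ending at $x_s=x$, of the terms
$$|u|_{W_{j_1}}\prod_{l=2}^sF_{j_lj_{l-1}}(x_l-x_{l-1})\,|\ell_{x_{l-1}}(x_l)|.$$
Let $\#(x)=\sum_j|X_j\cap B(x,(J+2)r_j)|$. In a nonzero term, $|x_l-x_{l-1}|<r_{j_{l-1}}$ for every $l$. Since the radii are nonincreasing, all the $x_l$ and all members of the $Y_{x_l}$ are then counted by $\#(x)$. In particular, there are at most $2^{\#(x)}$ nonzero terms.

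For such a term, comparing factor by factor on $\Omega$ gives
$$|\ell_{x_{l-1}}(x_l)|\le3^{\#(x)}\,\frac{P_{x_{l-1}}(x_{l-1})}{P_{x_{l-1}}(x_l)}.$$
The singular factors now telescope. Set $j_0=0$ and use $\sigma_i\le\sigma_j$ for $i\ge j$. Then
$$P_{x_s}(x_s)\prod_{l=2}^s\frac{P_{x_{l-1}}(x_{l-1})}{P_{x_{l-1}}(x_l)}=P_{x_1}(x_1)\prod_{l=2}^s\frac{P_{x_l}(x_l)}{P_{x_{l-1}}(x_l)}\le\Xi\prod_{l=2}^s\sigma_{j_l}(x_l-x_{l-1}),$$
where
$$\Xi=\prod_{l=1}^s\ \prod_{j_{l-1}<j\le j_l}\ \prod_{w\in X_j\setminus\{x_l\}}\sigma_j(x_l-w).$$
Every $w$ occurring in $\Xi$ lies outside the chain and occurs exactly once. By (13) and the Cauchy–Schwarz inequality,
$$1_\Omega\,\mathcal E_\Gamma(g^u)\le\sum_{\text{chains}}|u|_{W_{j_1}}^2\,\kappa^{\#(x_s)}\,\Xi^2\prod_{l=2}^s(F_{j_lj_{l-1}}\sigma_{j_l})^2(x_l-x_{l-1}).$$

Fix the labels of a chain and condition on its nodes. These nodes contribute at most $\kappa^J$ to $\kappa^{\#(x_s)}\Xi^2$. Every other node $w\in X_j$ contributes an independent factor bounded by
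$$1+\kappa1_{\{|w-x_s|<(J+2)r_j\}}+\kappa\,\sigma_j(x_l-w)^2\,1_{\{|x_l-w|<r_j\}},$$
where $l$ is determined by $j$, and the last term is absent if $j>j_s$. By (15), this factor has mean $1+\mathcal O(1/N_j)$. The conditional mean of $\kappa^{\#(x_s)}\Xi^2$ is therefore $\lesssim1$.

Now integrate over $x_s,\dots,x_2$ in turn and sum over their labels. By (15), each step costs a constant factor. There are fewer than $2^J$ sequences $(j_l)$, so
$$\mathbb E\big[1_\Omega\,\mathcal E_\Gamma(g^u)\big]\lesssim\sum_jN_j|u|_{W_j}^2=K^{-1}|u|_\Gamma^2.\tag{16}$$

**Step 5: conclusion.** Let $\varepsilon\in(0,1)$ be a small constant. Under $(A_3)$, take $K$ to be a large constant. Then (14) gives
$$\mathcal E_\Gamma(g^u)\le\varepsilon|u|_\Gamma^2\quad\text{for all }u.\tag{17}$$
Under $(A_1)$, take $K$ to be a large constant times $\Lambda+\delta^{-1}$. Sum (16) over a $\Gamma$-orthonormal basis and apply Markov's inequality. By linearity in $u$, (17) then holds with probability at least $1-\delta$.

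Put $H=S_0^{-1}+\Gamma$. Given $v$, let $u=H^{-1}v$ and $f=u-g^u$. By Lemma 1(c), $|\Pi[g^u]|_H\le|u|_H/2$ if $\varepsilon$ is small enough. Hence $v^\top\Pi[f]\ge|u|_H^2/2$. Lemma 1(a), with the constant function placed at level $k=0$, and (17) give $\|f\|_{\mathbf C}\lesssim|u|_H$.

By (1), $\mathbb V\gtrsim H^{-1}$. Proposition 1 gives $H^{-1}\gtrsim K^{-2b/p}V_*$, which proves parts 2 and 3. ∎

### Proof of Theorem 2

Put $t_d=n_d^{1/p}$, and let $E_d$ be the span of the first $d$ coordinate vectors. Gaussian conditioning gives
$$|v|_{S^{(d)}(t)}=\min_{w\in E_{d-1}}|v-w|_{S(t)}=\max\{v^\top u:u\perp E_{d-1},\ |u|_{S(t)^{-1}}\le1\}.\tag{18}$$

*Lower bound.* Fix $d$. Let $Y$ be the set of nodes used by any of $f_d,\dots,f_D$, so that $|Y|\le Dn_d$. Put $r=\varepsilon/t_d$, and let $g$ be the mollification at radius $r$ of the indicator of $\{\operatorname{dist}(\cdot,Y)>r\}$.

Then $0\le g\le1$, $g$ vanishes on $Y$, and $g=1$ outside a set of volume $\lesssim\varepsilon^p$. Since $\pi\in L_2$, a small constant $\varepsilon$ ensures $\Pi[g]\ge1/2$. Also $\|g\|_{(k)}\lesssim1$ when $2^k\asymp1/r$.

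For $u\perp E_{d-1}$, the function $ug$ has zero data. By Lemma 1(a) and (2), $\|ug\|_{\mathbf C}\lesssim|u|_{S(t_d)^{-1}}$. Equations (1) and (18) give $\mathbb V\gtrsim S^{(d)}(t_d)$, and we sum over $d$.

*Upper bound.* Take $A_d=\{1,\dots,d\}$. In the deterministic case, let $X_d$ be the first $n_d$ nodes, so that $(A_2)$ holds. In the IID case, keep only those among them whose index is congruent to $d$ modulo $D$, so that $(A_1)$ holds. Discarding data can only increase $\mathbb V$, and $N_d\asymp n_d$ in both cases.

By Theorem 1 and Proposition 1, it suffices to show $\Gamma^{-1}\lesssim V_{\rm opt}$ for $\Gamma=\Gamma_2$. By (2),
$$U_d\preceq\sum_{k\ge k_d}2^{kp}S_k\lesssim N_dS(t_d).$$
Hence (8), which does not depend on the ordering of the groups, gives $|w|_{\Gamma^{-1}}\lesssim|w|_{S(t_d)}$ for $w\in E_d$.

Let $v_{d-1}\in E_{d-1}$ attain the minimum in (18) at $t=t_d$, and put $v_D=v$. Then
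$$|v|_{\Gamma^{-1}}\le\sum_d|v_d-v_{d-1}|_{\Gamma^{-1}}\lesssim\sum_d\big(|v-v_{d-1}|_{S(t_d)}+|v-v_d|_{S(t_d)}\big)\lesssim|v|_{V_{\rm opt}}.$$
The last step uses $S(t_d)\preceq LS(t_{d+1})$ for $d<D$. ∎

### Proof of Corollary 1

Here $S(t)=\sum_it^{-2\alpha_i}y_iy_i^\top$, where $y_i=e_i+\dots+e_D$ and the $e_i$ are the coordinate vectors. Thus $S^{(d)}(t)_{DD}=\sum_{i\ge d}t^{-2\alpha_i}$. The first formula follows because the $n_d$ are nonincreasing.

For the second, put $\theta_d=\sum_{i\le d}n_i^{1-2\alpha_i/p}$ and $\Gamma=\operatorname{diag}(n_d/\theta_d)$. We show that $U(\Gamma)_{dd}\asymp\theta_d$. For every $w$,
$$\big((S_k^{-1}+\Gamma)^{-1}\big)_{dd}\le|e_d-w|_{S_k}^2+|w|_{\Gamma^{-1}}^2.$$
Take $w=e_i$, where $i\le d$ is the largest index with $n_i\ge2^{kp}$. If there is none, take $i=0$ and $w=0$. The right side is then $\sum_{i<l\le d}4^{-k\alpha_l}+\theta_i/n_i$, with the last term absent if $i=0$. Every $l$ in this sum has $n_l<2^{kp}$. Multiplying by $2^{kp}$ and summing the geometric series gives $U_{dd}\lesssim\theta_d$.

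Conversely, let $i\le d$ and choose $k$ with $2^{kp}\asymp n_i$. Then
$$|y_i|^2_{S_k^{-1}+\Gamma}=4^{k\alpha_i}+\sum_{l\ge i}n_l/\theta_l\lesssim n_i^{2\alpha_i/p}.$$
Since $e_d^\top y_i=1$, the Cauchy–Schwarz inequality gives $(G_k)_{dd}\gtrsim n_i^{1-2\alpha_i/p}$. Hence $U_{dd}\gtrsim\theta_d$.

It follows that $T(\Gamma)\asymp\Gamma$, so $\Gamma_*\asymp\Gamma$ by Proposition 1. Finally, $\Gamma\succeq I/D\gtrsim S_0^{-1}$, and therefore $V_*\asymp\Gamma^{-1}$. ∎

### Proof of Proposition 2

The order of $V_*$ is given by Corollary 1. Put $\eta=n^{-9/5}$, and divide $(0,1)$ into $M=\lceil n^{1/20}\rceil$ equal intervals.

For one interval, let $Z$ count the pairs $(x,x')\in X_2\times X_1$ with $x$ in the interval and $|x-x'|\le\eta$. Then $\mathbb EZ\asymp n^2\eta/M\asymp n^{3/20}$. Pairs with no common node are independent, so $\operatorname{Var}Z\le(1+4n\eta)\mathbb EZ$. By Chebyshev's inequality and a union bound, every interval contains such a node $x$ with probability $1-\mathcal O(n^{-1/10})$.

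On this event, let $f$ have zero data and $\|f\|_{\mathbf C}\le1$, and put $g=f_2-f_1$. Then $\|f_1\|_{H^{5/4}}\lesssim1$ and $\|g\|_{H^{27}}\lesssim1$. The embedding $H^{5/4}\subset C^{3/4}$ gives
$$|g(x)|=|f_1(x)-f_1(x')|\lesssim\eta^{3/4}$$
at each of these nodes. Applying (F3) with $m=27$ and one such node per interval yields
$$\Pi[g]^2\lesssim\|g\|_2^2\lesssim M^{-54}+\eta^{3/2}\lesssim n^{-27/10}.$$
The claim follows from (1). ∎
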